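\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}

\begin{document}

\title{The Complexity of a Fully Stochastic Trust Region Method\\ with Truncated Conjugate Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case complexity of the second-order \emph{trust-region-ish} (TRish) algorithm of Curtis and Shi is determined for the form in which the algorithm is implemented, where each step is computed by at most $m$ iterations of Steihaug's conjugate gradient (CG) routine. For gradient variance $\sigma_g^2$, mean Hessian error $\sigma_H$, and the best fixed parameters, the expected number of iterations until an iterate is $\epsilon$-stationary is shown to be of order $\max\{m^{-1}\epsilon^{-2},\,\sigma_g^2\epsilon^{-4},\,\sigma_H^{1/2}\epsilon^{-2},\,\epsilon^{-12/7}\}$. The lower bound holds whenever the radius and the CG tolerance are functions of the norm of the gradient estimate. With exact derivatives and unlimited CG iterations, the exponent is thus $12/7$, strictly between the value $3/2$ for exact subproblem solutions and the value $2$ for Cauchy steps. A tighter CG tolerance is shown to make matters worse: the forcing term $\|g\|^\theta$ yields exactly the exponent $\min\{2,12(1+\theta)/7\}$. In addition, order $\epsilon^{-4}$ gradient samples are needed for every mini-batch size. If a weighted average of the inner CG iterates is also reported, then $\Ocal(\epsilon^{-3/2})$ iterations and $\Ocal(\epsilon^{-7/2})$ gradient samples suffice when the Hessian estimates are accurate.
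\end{abstract}

\section{Introduction}

Large-scale trust region methods rarely solve their subproblems exactly. The usual substitute is the truncated conjugate gradient (CG) routine of Steihaug~\cite{Stei83} and Toint~\cite{Toin81}, which requires only Hessian-vector products. Global analyses of the resulting methods typically use one property of this routine, namely, that it does at least as well as the Cauchy point. Since that point is reached in the first CG iteration, such analyses cannot say what the remaining iterations are worth.

This gap is especially visible for the second-order TRish algorithm of Curtis and Shi~\cite{CurtShi19}. The algorithm evaluates no function values, accepts every step, and sets its radius as a function of the norm of the current stochastic gradient. Its guarantees concern two extremes. In the \emph{fully stochastic} regime, they require radii so small that the CG routine stops in its first iteration, with a step that does not depend on the Hessian estimate. In the \emph{nearly deterministic} regime, an $\Ocal(\epsilon^{-3/2})$ complexity bound is proved, but for globally optimal subproblem solutions. The experiments in~\cite{CurtShi19} fall under neither theory, since they use up to three CG iterations per step. It is natural to ask what the complexity is with $m$ CG iterations per step, and how many of these iterations can be put to use at a given level of noise.

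In this paper, we answer both questions up to absolute constants. Let $L$ and $L_H$ be Lipschitz constants of the gradient and Hessian, and let $D$ bound the initial optimality gap. Let $\sigma_g^2$ bound the variance of the gradient estimates and $\sigma_H$ the mean error of the Hessian estimates. We prove that, with the best fixed parameters, the worst-case expected number of iterations until $\|\nabla f(x_k)\|\le\epsilon$ is
\begin{equation}\label{eq.main}
 \Theta\left(D\max\left\{\frac{L}{m\epsilon^2},\ \frac{L\sigma_g^2}{\epsilon^4},\ \frac{\sqrt{L\sigma_H}}{\epsilon^2},\ \frac{L^{3/7}L_H^{2/7}}{\epsilon^{12/7}}\right\}\right).
\end{equation}
This formula covers both regimes and all noise levels between them. The upper bound is attained by the radius rule of~\cite{CurtShi19}. The lower bound allows the radius and the CG tolerance to be arbitrary functions of the stochastic gradient norm, chosen with knowledge of $\epsilon$ and of all problem constants.

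The reason for~\eqref{eq.main} can be described informally. In the worst case, $N$ CG iterations with residuals of size $\epsilon$ reduce the model by about $N\epsilon^2/L$ while traveling a distance of about $N^{3/2}\epsilon/L$. The reduction per unit distance is only $\epsilon/\sqrt N$, and every error in the model gradient must stay below this level. The four terms in~\eqref{eq.main} correspond to the limits placed on $N$ by $m$, by the gradient error, by the Hessian error, and by the Taylor remainder.

Our analysis has several consequences. Unmodified truncated CG does improve on the $\epsilon^{-2}$ iteration bound, but it cannot reach the bound for exact solutions. It can amplify gradient noise by the factor $\sqrt m$, and no mini-batch size lets it improve on the $\epsilon^{-4}$ sample complexity of the stochastic gradient (SG) method. The standard superlinear choice of CG tolerance forfeits the improvement in iteration complexity entirely. Finally, these losses come from the requirement that an \emph{iterate} be nearly stationary. When the derivative estimates are accurate, a weighted average of the inner CG iterates, which costs no additional Hessian-vector products, attains the exponent $3/2$.

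\section{Literature Review}

TRish was introduced as a first-order method in~\cite{CurtScheShi19} and extended in~\cite{CurtShi19}. For later developments, see~\cite{BellMoriRebe24,FangNaMahoKola24}. For conventional trust region methods on nonconvex problems, Cauchy decrease gives $\Ocal(\epsilon^{-2})$ iterations (see~\cite{RieuBast26,Siro26} for recent treatments), and this exponent is sharp~\cite{CartGoulToin10}. Exact steps with a fixed radius of order $\sqrt\epsilon$ give $\Ocal(\epsilon^{-3/2})$ iterations, which is optimal~\cite{CarmDuchHindSidf20}; see~\cite{JianMaruJianTake26}, which also studies the cost of adapting the radius when steps are exact. For strictly convex models, Yuan~\cite{Yuan00} showed that truncated CG attains half of the optimal model reduction. Our lower bounds use convex models, so they are caused by the gradient at the CG step and not by indefiniteness. We are not aware of a published bound better than $\Ocal(\epsilon^{-2})$ for general nonconvex objectives when Steihaug's routine is applied to the unregularized model.

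The closest upper bounds concern modified Newton-CG methods. Those in~\cite{RoyeONeiWrig20,CurtRobiRoyeWrig21} regularize the Hessian and add tests to CG, and they need $\tilde\Ocal(\epsilon^{-7/4})$ Hessian-vector products. Inexact derivatives with error bounds that hold in every iteration are treated in~\cite{YaoXuRoosWrigMaho21}. These three works also give second-order stationarity guarantees, which we do not consider. See~\cite{ZengZhanHe26} for adaptive regularization and~\cite{LiuRoos22} for a method based on minimal residuals. With exact gradients, an accelerated method attains $\Ocal(\epsilon^{-7/4})$ without a logarithmic factor~\cite{LiLin23}. Our result on averaging has no such factor either, and it requires error bounds only in expectation. Its gradient sample complexity has the same exponent as that of stochastic cubic regularization~\cite{TripSterJinRegiJord18}, although variance reduction can do better~\cite{ArjeCarmDuchFostSekhSrid20}.

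The exponent $12/7$ has appeared before as a lower bound on the number of gradient queries of first-order methods~\cite{CarmDuchHindSidf21}, a bound that has since been raised to $7/4$~\cite{Zhou26}. Those results do not apply to the iteration counts studied here, since one iteration may use arbitrarily many Hessian-vector products.

Finally, several of our tools are classical. The CG identities, and the fact that CG residual norms can be prescribed, go back to~\cite{HestStie52}. The average that we use is minimal residual smoothing~\cite{ZhouWalk94}; see also~\cite{CullGree96}. Our hard quadratics are weighted path Laplacians, related to those in~\cite{Nest04,CarmDuchHindSidf21}, and the two-cycles that they generate are of the kind studied for restarted CG by Forsythe~\cite{Fors68}. For large noise, our upper bound is the standard one for SG~\cite{GhadLan13}, and our lower bound adapts the use of noise orthogonal to the gradient from~\cite{DrorSham20}.

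\section{Algorithm}

In this section, we specify the class of problems and the algorithm to which our bounds refer. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm, and arithmetic is exact.

\subsection{Problem Description}

We consider the minimization of $f:\R^n\to\R$ from a point $x_0$, given at each iterate $x_k$ a gradient estimate $g_k$ and a symmetric Hessian estimate $H_k$. We write $\E_k$ for expectation conditioned on the history before $(g_k,H_k)$ is generated. Fix positive constants $(L,L_H,D)$ and nonnegative constants $(\sigma_g,\sigma_H)$.

\begin{assumption}\label{ass.f}
The function $f$ is twice continuously differentiable, $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $L_H$-Lipschitz, and $f(x_0)-\inf f\le D$.
\end{assumption}

\begin{assumption}\label{ass.gH}
For all $k$, one has $\E_k[g_k]=\nabla f(x_k)$, $\|H_k\|\le L$,
\[
 \E_k[\|g_k-\nabla f(x_k)\|^2]\le\sigma_g^2,\quad\text{and}\quad \E_k[\|H_k-\nabla^2f(x_k)\|]\le\sigma_H.
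\]
\end{assumption}

As in~\cite{CurtShi19}, the matrix $H_k$ may be biased and may depend on $g_k$. An \emph{instance} consists of a dimension, a function, a starting point, and a way of generating estimates that satisfy these assumptions. The quantity of interest is
\[
 T:=\inf\{k\ge0:\|\nabla f(x_k)\|\le\epsilon\}.
\]
We assume throughout that
\begin{equation}\label{eq.standing}
 \sigma_H\le2L\quad\text{and}\quad 0<\epsilon\le\min\left\{\frac{L^2}{2L_H},\ \frac{(L_HD^2)^{1/3}}{9}\right\},
\end{equation}
where the first condition entails no loss of generality. For $t>0$ and $m\in\{1,2,\dots,\infty\}$, define
\begin{equation}\label{eq.K}
 \chi_m(t):=\max\left\{\frac1m,\ \frac{\sigma_g^2}{t^2},\ \Big(\frac{\sigma_H}{L}\Big)^{1/2},\ \Big(\frac{L_Ht}{L^2}\Big)^{2/7}\right\}\quad\text{and}\quad K_m(t):=\frac{LD}{t^2}\chi_m(t).
\end{equation}
The expression in~\eqref{eq.main} is $K_m(\epsilon)$. By~\eqref{eq.standing}, one has $K_m(\epsilon)\ge\sqrt{L_H}D\epsilon^{-3/2}\ge27$.

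\subsection{Algorithm Description}

The algorithm is specified by a \emph{radius rule} $\varphi:(0,\infty)\to(0,\infty)$, a \emph{tolerance rule} $\tau:(0,\infty)\to[0,\infty)$, both measurable, and a limit $m\in\{1,2,\dots,\infty\}$. It sets $x_{k+1}\gets x_k+s_k$, where $s_k$ is the output of Algorithm~\ref{alg.cg} for $(g_k,H_k)$. (If $g_k=0$, then the radius and the step are zero.) The rule of~\cite{CurtShi19}, with parameters $\alpha>0$ and $\gamma_1\ge\gamma_2>0$, is
\begin{equation}\label{eq.trish}
 \varphi(t)=\begin{cases}\gamma_1\alpha t&\text{if }t<1/\gamma_1,\\ \alpha&\text{if }1/\gamma_1\le t\le1/\gamma_2,\\ \gamma_2\alpha t&\text{if }t>1/\gamma_2.\end{cases}
\end{equation}
As in the complexity theorem and the experiments of~\cite{CurtShi19}, the rules do not change with $k$.

\begin{algorithm}[ht]
\caption{Truncated CG step for a pair $(g,H)$ with $g\ne0$}\label{alg.cg}
\begin{algorithmic}[1]
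\State Set $\Delta\gets\varphi(\|g\|)$, $z_0\gets0$, $r_0\gets g$, and $p_0\gets-g$.
\For{$j=0,1,2,\dots$}
 \State Compute $Hp_j$. If $p_j^THp_j>0$, set $t_j\gets\|r_j\|^2/p_j^THp_j$.
 \If{$p_j^THp_j\le0$ or $\|z_j+t_jp_j\|\ge\Delta$}
  \State Choose $t_j>0$ with $\|z_j+t_jp_j\|=\Delta$ and \Return $z_j+t_jp_j$. \Comment{boundary exit}
 \EndIf
 \State Set $z_{j+1}\gets z_j+t_jp_j$ and $r_{j+1}\gets r_j+t_jHp_j$. \Comment{full step}
 \State If $\|r_{j+1}\|\le\tau(\|g\|)$, \Return $z_{j+1}$. \Comment{residual exit}
 \State If $j+1=m$, \Return $z_{j+1}$. \Comment{limit exit}
 \State Set $p_{j+1}\gets-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)p_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two properties follow directly from the statement of Algorithm~\ref{alg.cg}. First, if $\|H\|\le L$ and $\Delta\le\|g\|/L$, then a boundary exit occurs for $j=0$ and the output is $-\Delta g/\|g\|$. Second, if an orthogonal matrix $U$ commutes with $H$, then replacing $g$ by $Ug$ multiplies every vector generated by the routine by $U$. We refer to the latter property as \emph{equivariance}.

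\section{Convergence Analysis}

We now prove upper bounds. We begin with lemmas on a single call of Algorithm~\ref{alg.cg} and on the accumulation of errors. We then apply them, first to the iterates and then to averaged points.

\subsection{Fundamental Lemmas}

Consider a call of Algorithm~\ref{alg.cg} that computes $J$ products and returns $s$. Let $J'$ be the number of full steps, so that $J'=J-1$ after a boundary exit and $J'=J$ otherwise. Since $p_j^THp_j>0$ for $j<J-1$, the standard CG identities (see~\cite{HestStie52,Stei83}) hold for all distinct $i,j<J$:
\begin{equation}\label{eq.cg}
 r_j=g+Hz_j,\qquad r_j^Tp_j=-\|r_j\|^2,\qquad r_i^Tr_j=0,\qquad p_i^THp_j=0.
\end{equation}
(The first two hold for every $j<J$.) Define the model reduction, the smoothed residual norm, and the averaged step by
\[
 \delta:=-g^Ts-\tfrac12s^THs,\qquad \rho:=\Big(\sum_{j<J}\|r_j\|^{-2}\Big)^{-1/2},\qquad \bar z:=\rho^2\sum_{j<J}\frac{z_j}{\|r_j\|^2}.
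\]
Our first lemma replaces the Cauchy decrease bound by two bounds that account for all CG iterations.

\begin{lemma}\label{lem.cg}
If $\|H\|\le L$, then $\|\bar z\|\le\Delta$, $\|g+H\bar z\|=\rho$,
\[
 \delta\ge\frac12\rho\|s\|,\quad\text{and}\quad\delta\ge\frac1{2L}\sum_{j<J'}\|r_j\|^2.
\]
\end{lemma}
\begin{proof}
The vector $\bar z$ is a convex combination of points in the trust region. Moreover, $g+H\bar z=\rho^2\sum_{j<J}r_j/\|r_j\|^2$, which has norm $\rho$ by~\eqref{eq.cg}.

For every exit, one has $s=\sum_{j<J}t_jp_j$ with $t_j>0$ and $t_jp_j^THp_j\le\|r_j\|^2$. Hence,
\begin{equation}\label{eq.delta}
 \delta=\sum_{j<J}\big(t_j\|r_j\|^2-\tfrac12t_j^2p_j^THp_j\big)\ge\frac12\sum_{j<J}t_j\|r_j\|^2.
\end{equation}
The recursion for the directions gives $p_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$, so $\rho\|p_j\|\le\|r_j\|^2$. With~\eqref{eq.delta} and the triangle inequality, this proves the first bound on $\delta$. Next, $r_j+p_j$ is zero for $j=0$ and is a multiple of $p_{j-1}$ otherwise, so~\eqref{eq.cg} gives $p_j^THp_j\le r_j^THr_j\le L\|r_j\|^2$. Thus, every full step has $t_j\ge1/L$, and the second bound follows from~\eqref{eq.delta}.
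\end{proof}

Our next lemma balances these bounds by a choice of radius. The powers $3/2$ and $2$ that appear in it are what separate the behavior of the iterates from that of the averaged points.

\begin{lemma}\label{lem.balance}
Suppose that $\|H\|\le L$, that $w>0$, and that the call ends with a boundary exit or a limit exit.
\begin{enumerate}
\item[(a)] If $\|g\|>w$, $\tau(\|g\|)\ge w$, and $\Delta=N^{3/2}w/L$ for a positive integer $N\le m$, then $\delta\ge Nw^2/(2L)$.
\item[(b)] If $\rho>w$ and $\Delta\le m^2w/L$, then $\delta\ge w\Delta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), observe that $\|r_j\|>w$ for all $j<J$. If $J'\ge N$, then the second bound in Lemma~\ref{lem.cg} gives the claim. Otherwise, the exit is a boundary exit with $J\le N$. In this case, $\rho\ge w/\sqrt N$ and $\|s\|=\Delta$, so the first bound gives the claim.

For (b), a boundary exit gives $\delta\ge\rho\Delta/2$. A limit exit has $J=J'=m$, so the Cauchy--Schwarz inequality gives $\sum_{j<m}\|r_j\|^2\ge m^2\rho^2$. It follows that $\delta\ge m^2w^2/(2L)\ge w\Delta/2$.
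\end{proof}

The following lemma converts such bounds into a bound on a hitting time. We write $\Delta_k$ and $\delta_k$ for the radius and model reduction in iteration $k$, and we identify a constant tolerance rule with its value.

\begin{lemma}\label{lem.stop}
Let the tolerance be a constant $\tau>0$, and use~\eqref{eq.trish} with
\begin{equation}\label{eq.gammas}
 \gamma_1=\frac1\tau\quad\text{and}\quad\gamma_2=\min\Big\{\frac1{2\tau},\frac1{L\alpha}\Big\}.
\end{equation}
Let $\nu\in(0,\tau]$ satisfy
\begin{equation}\label{eq.errors}
 \sigma_g+\sigma_H\alpha+\tfrac12L_H\alpha^2\le\nu/9.
\end{equation}
Suppose that each iteration $k$ determines a vector $\bar s_k$ with $\|\bar s_k\|\le\Delta_k$ such that
\begin{equation}\label{eq.alternative}
 \tau<\|g_k\|\le1/\gamma_2\quad\Longrightarrow\quad\delta_k\ge\alpha\nu/2\ \text{ or }\ \|g_k+H_k\bar s_k\|\le\tau.
\end{equation}
Call iteration $k$ \emph{successful} if $\min\{\|\nabla f(x_k)\|,\|\nabla f(x_k+\bar s_k)\|\}\le2\tau$, and let $\bar T$ be the number of iterations up to and including the first successful one. Then $\E[\bar T]\le2+4D/(\alpha\nu)$.
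\end{lemma}
\begin{proof}
Let $\xi_k:=g_k-\nabla f(x_k)$ and $\omega_k:=\|\xi_k\|+\alpha\|H_k-\nabla^2f(x_k)\|+\frac12L_H\alpha^2$. Let $I_k$ be the indicator of the event that iteration $k$ is not successful. We claim that
\begin{equation}\label{eq.step}
 f(x_{k+1})-f(x_k)\le-\frac{\alpha\nu}2I_k+\alpha\Big(2\omega_k+\frac{\|\xi_k\|^2}{2\tau}\Big).
\end{equation}

\emph{Case 1: $\|g_k\|\le1/\gamma_2$.} Here $\Delta_k\le\alpha$. By Taylor's theorem,
\[
 f(x_{k+1})-f(x_k)\le-\delta_k+\alpha\omega_k\quad\text{and}\quad\|\nabla f(x_k+s)\|\le\|g_k+H_ks\|+\omega_k\ \text{ whenever }\|s\|\le\alpha.
\]
Since $\delta_k\ge0$, the claim holds if $I_k=0$ or $\delta_k\ge\alpha\nu/2$. Otherwise,~\eqref{eq.alternative} shows that $\|g_k+H_ks\|\le\tau$ for some $s\in\{0,\bar s_k\}$, while $\|\nabla f(x_k+s)\|>2\tau$. Then $\omega_k>\tau\ge\nu$, so $\alpha\omega_k\le2\alpha\omega_k-\alpha\nu$, and the claim holds again.

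\emph{Case 2: $\|g_k\|>1/\gamma_2$.} With $\eta:=\gamma_2\alpha\le1/L$, the step is $s_k=-\eta g_k$. Hence,
\[
 f(x_{k+1})-f(x_k)\le-\frac\eta2\|g_k\|^2+\eta\xi_k^Tg_k\le-\frac\eta4\|g_k\|^2+\eta\|\xi_k\|^2\le-\frac{\alpha\tau}2+\frac{\alpha\|\xi_k\|^2}{2\tau},
\]
which completes the proof of~\eqref{eq.step}.

By~\eqref{eq.errors}, one has $\E_k[2\omega_k+\|\xi_k\|^2/(2\tau)]\le2\nu/9+\nu/162\le\nu/4$. For a positive integer $K$, sum~\eqref{eq.step} over $k<\min\{\bar T,K\}$. At most one of these iterations is successful, and the event $\{k<\bar T\}$ is determined before $(g_k,H_k)$ is generated. Taking expectations, one finds that
\[
 -D\le\frac{\alpha\nu}2-\frac{\alpha\nu}4\E[\min\{\bar T,K\}].
\]
The result follows by letting $K\to\infty$.
\end{proof}

\subsection{Stationarity of the iterates}

Our first theorem gives the upper bound in~\eqref{eq.main} when $\tau=\epsilon/2$. We allow smaller tolerances as well, since their effect is determined in Theorem~\ref{th.tolerance}.

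\begin{theorem}\label{th.upper}
Let $m$ be arbitrary.
\begin{enumerate}
\item[(a)] There are parameters in~\eqref{eq.trish} such that, for every tolerance rule and every instance,
\[
 \E[T]\le2LD(\epsilon^2+\sigma_g^2)/\epsilon^4\le4K_1(\epsilon).
\]
\item[(b)] For each constant tolerance $\tau\in(0,\epsilon/2]$, there are parameters in~\eqref{eq.trish} such that, for every instance,
\[
 \E[T]\le2+12800\,K_m(2\tau).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $\gamma_1=\gamma_2=1$ and $\alpha=\epsilon^2/(L(\epsilon^2+\sigma_g^2))\le1/L$, so that $s_k=-\alpha g_k$. For $k<T$,
\[
 \E_k[f(x_{k+1})]-f(x_k)\le-\alpha\|\nabla f(x_k)\|^2+\tfrac12L\alpha^2(\|\nabla f(x_k)\|^2+\sigma_g^2)\le-\tfrac12\alpha\epsilon^2.
\]
Summing over $k<\min\{T,K\}$, taking expectations, and letting $K\to\infty$ gives $\E[T]\le2D/(\alpha\epsilon^2)$.

For (b), let $\chi:=\chi_\infty(2\tau)$. If $\chi>1/400$, then the first bound in (a) is at most $2LD(1+\chi)/(2\tau)^2\le802K_m(2\tau)$. Otherwise, use~\eqref{eq.gammas} with
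\[
 N:=\min\Big\{m,\Big\lfloor\frac1{400\chi}\Big\rfloor\Big\},\qquad\alpha:=\frac{N^{3/2}\tau}L,\qquad\text{and}\qquad\nu:=\frac\tau{\sqrt N}.
\]
Condition~\eqref{eq.errors} holds because $N\chi\le1/400$ and
\[
 \frac{\sigma_g+\sigma_H\alpha+\frac12L_H\alpha^2}{\nu}=\frac{\sigma_g\sqrt N}\tau+\frac{\sigma_HN^2}L+\frac{L_H\tau N^{7/2}}{2L^2}\le2(N\chi)^{1/2}+(N\chi)^2+\frac{(N\chi)^{7/2}}4\le\frac19.
\]
By Lemma~\ref{lem.balance}(a) with $w=\tau$, condition~\eqref{eq.alternative} holds for $\bar s_k=s_k$. For this choice, $T\le\bar T$, so Lemma~\ref{lem.stop} yields $\E[T]\le2+4LD/(N\tau^2)$. The result follows since $1/N\le800\chi_m(2\tau)$.
\end{proof}

With exact derivatives, $m=\infty$, and $\tau=\epsilon/2$, the parameter $\alpha$ in this proof is of order $\epsilon^{4/7}$. This is smaller than the order $\epsilon^{1/2}$ that is appropriate for exact steps.

\subsection{Stationarity of averaged CG iterates}

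Now let $\bar s_k:=s_k$ if $g_k=0$ or if iteration $k$ ends with a residual exit, and let $\bar s_k$ be the averaged step $\bar z$ otherwise. This vector can be accumulated while CG runs. The point $x_k+\bar s_k$ is only reported; the next iterate remains $x_k+s_k$.

\begin{theorem}\label{th.average}
Suppose that $\sigma_g\le\epsilon/54$. Use $\tau=\epsilon/2$ and~\eqref{eq.trish} with~\eqref{eq.gammas} and
\[
 \alpha=\min\Big\{\frac{m^2\epsilon}{2L},\bar\alpha\Big\},\quad\text{where}\quad\bar\alpha:=\min\Big\{\frac\epsilon{54\sigma_H},\sqrt{\frac\epsilon{27L_H}}\Big\}.
\]
Then the number $\bar T$ of iterations performed until $x_k$ or $x_k+\bar s_k$ has gradient norm at most $\epsilon$ satisfies
\[
 \E[\bar T]\le2+D\max\Big\{\frac{16L}{m^2\epsilon^2},\ \frac{432\sigma_H}{\epsilon^2},\ \frac{42\sqrt{L_H}}{\epsilon^{3/2}}\Big\}.
\]
For $m=\lceil(2L\bar\alpha/\epsilon)^{1/2}\rceil$, the first term of the maximum can be omitted, and the expected number of Hessian-vector products is $\Ocal(D\sqrt{L\sigma_H}\,\epsilon^{-2}+DL^{1/2}L_H^{1/4}\epsilon^{-7/4})$.
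\end{theorem}
\begin{proof}
Take $\nu=\tau$. Each of the three terms on the left of~\eqref{eq.errors} is at most $\epsilon/54=\nu/27$. Condition~\eqref{eq.alternative} is immediate for a residual exit. For the other exits, it follows from $\|g+H\bar z\|=\rho$ and Lemma~\ref{lem.balance}(b) with $w=\tau$. Thus, Lemma~\ref{lem.stop} gives $\E[\bar T]\le2+8D/(\alpha\epsilon)$, which implies the first claim. For the stated $m$, one has $\alpha=\bar\alpha$. Moreover,~\eqref{eq.standing} gives $L\bar\alpha/\epsilon\ge1/108$ and $D/(\bar\alpha\epsilon)\ge1$. Hence, $m\E[\bar T]=\Ocal(DL^{1/2}\bar\alpha^{-1/2}\epsilon^{-3/2})$, as claimed.
\end{proof}

In particular, suppose that $\sigma_H=\Ocal(\sqrt{L_H\epsilon})$ and that $g_k$ is an average of $\Theta(\epsilon^{-2})$ independent samples of bounded variance. Then, in expectation, $\Ocal(\epsilon^{-3/2})$ iterations, $\Ocal(\epsilon^{-7/4})$ products, and $\Ocal(\epsilon^{-7/2})$ gradient samples suffice. We show next that none of these three bounds is attainable by the iterates.

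\section{Complexity Analysis}

In this section, we prove matching lower bounds. Fix arbitrary $(\varphi,\tau,m)$. In each of our instances, $\|g_k\|$ remains constant over the iterations of interest, so the rules $\varphi$ and $\tau$ are evaluated at only one point. Let
\[
 G:=2\epsilon,\qquad\Delta:=\varphi(G),\qquad R:=\pi\sqrt{G/L_H},\qquad\text{and}\qquad\bar m:=\begin{cases}m&\text{if }\tau(G)<G,\\1&\text{otherwise.}\end{cases}
\]
It follows from~\eqref{eq.standing} that
\begin{equation}\label{eq.R}
 \pi G/R\le L,\qquad\pi^2G/R^2=L_H,\qquad\text{and}\qquad GR\le D/3.
\end{equation}

\subsection{A family of quadratic models}

We first construct models on which CG carries the gradient from one end of a path to the other without reducing its norm. Let $N\ge0$ be an integer, let $\bar w\in(0,G]$, and let $e_0,\dots,e_N$ be the coordinate vectors of $\R^{N+1}$. Set $w_0=w_N=G$ and $w_i=\bar w$ for $0<i<N$. Define
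\[
 v_i:=w_ie_i-w_{i+1}e_{i+1},\quad d_i:=\frac4L\max\{w_i,w_{i+1}\}^2\quad(0\le i<N),\qquad u_i:=\sum_{l=0}^i\frac{e_l}{w_l}\quad(0\le i\le N),
\]
along with
\[
 A:=\sum_{i<N}\frac{v_iv_i^T}{d_i},\qquad S:=\sum_{i<N}d_i,\qquad a:=\frac1{\|u_N\|},\qquad u:=au_N,\qquad b:=Ge_0-au.
\]
For $N=0$, one has $A=0$, $S=0$, and $a=G$. For $N=1$, one has $S=4G^2/L$ and $a^2=G^2/2$. For $N\ge2$,
\begin{equation}\label{eq.Sa}
 S=\frac4L\big(2G^2+(N-2)\bar w^2\big)\quad\text{and}\quad\frac1{a^2}=\frac2{G^2}+\frac{N-1}{\bar w^2}.
\end{equation}
Let $P$ be the permutation matrix with $Pe_i=e_{N-i}$. We call the pair $(N,\bar w)$ \emph{admissible} if $N\le\bar m$, $S/a\le\Delta$, and either $N\le1$ or $\tau(G)<\bar w$.

\begin{lemma}\label{lem.path}
One has $0\preceq A\preceq LI$, $Au=0$, $u^Tb=0$, and $b^Tx+\frac12x^TAx\ge-S/2$ for all $x$. If $(N,\bar w)$ is admissible, then there is a positive $\ell\in[S/(2a),\Delta]$, equal to $S/(2a)$ when $N=\bar m$, with the following property. For all $b'\in\{b,Pb\}$ and $\zeta\in\{-1,1\}$, the vector $g=b'+\zeta au$ has norm $G$, and Algorithm~\ref{alg.cg} applied to $(g,A)$ computes at least $\max\{N,1\}$ products and returns $s$ with
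\begin{equation}\label{eq.transport}
 b'+As=Pb'\quad\text{and}\quad u^Ts=-\zeta\ell.
\end{equation}
\end{lemma}
\begin{proof}
Since $(v_i^Tx)^2/d_i\le\frac L2((e_i^Tx)^2+(e_{i+1}^Tx)^2)$, one has $0\preceq A\preceq LI$. The product $v_l^Tu_i$ equals $1$ if $l=i$ and $0$ otherwise, so
\begin{equation}\label{eq.Au}
 Au_i=v_i/d_i\ \text{ for }i<N,\qquad\text{and}\qquad Au_N=0.
\end{equation}
Also, $u^T(Ge_0)=a$, so $u^Tb=0$. The vectors $v_i$ form a basis of $u^\perp$, so $b=\sum_{i<N}c_iv_i$ with $c_i=u_i^Tb=1-a^2\|u_i\|^2\in[0,1]$. Consequently,
\[
 b^Tx+\tfrac12x^TAx=\sum_{i<N}\Big(c_iv_i^Tx+\frac{(v_i^Tx)^2}{2d_i}\Big)\ge-\frac12\sum_{i<N}c_i^2d_i\ge-\frac S2.
\]

Now suppose that the pair is admissible, and consider first $g=b+au=Ge_0$. We claim that the CG recurrences give
\[
 r_j=w_je_j,\qquad p_j=-w_j^2u_j,\qquad\text{and}\qquad z_j=-\sum_{i<j}d_iu_i\qquad\text{for }0\le j\le N.
\]
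This is clear for $j=0$. If it holds for some $j<N$, then~\eqref{eq.Au} gives $p_j^TAp_j=w_j^4/d_j>0$ and $t_j=d_j/w_j^2$. Hence, $z_{j+1}=z_j-d_ju_j$, $r_{j+1}=r_j-v_j=w_{j+1}e_{j+1}$, and $p_{j+1}=-w_{j+1}e_{j+1}-w_{j+1}^2u_j=-w_{j+1}^2u_{j+1}$, as claimed.

For $1\le j\le N$, one has $\|z_j\|\le\sum_{i<j}d_i\|u_i\|<S/a\le\Delta$. By admissibility, no exit therefore occurs before $z_N$ is reached. If $N=\bar m$, then the routine returns $z_N$ by a limit or residual exit. If $N<\bar m$, then it continues with $p_N=-G^2u_N$, which has zero curvature, and takes a boundary exit. In both cases, $s=z_N-tu$ for some $t\ge0$, with $t=0$ if $N=\bar m$. Thus, $g+As=Ge_N=Pg$. Since $Pu=u$, this means that $b+As=Pb$.

By symmetry of the weights, $d_i=d_{N-1-i}$ and $\|u_i\|^2+\|u_{N-1-i}\|^2=a^{-2}$. It follows that
\[
 -u^Tz_N=a\sum_{i<N}d_i\|u_i\|^2=\frac S{2a}.
\]
Hence, $\ell:=-u^Ts=S/(2a)+t$ has the stated properties. (For $N=0$, one has $\ell=\Delta$.)

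Finally, $Pv_i=-v_{N-1-i}$, so the orthogonal involutions $P$ and $Q:=I-2uu^T$ commute with $A$ and with each other. The other three choices of $(b',\zeta)$ follow by equivariance with $U\in\{P,Q,PQ\}$.
\end{proof}

\subsection{Worst-case instances}

By~\eqref{eq.transport}, the component of the gradient in $u^\perp$ is merely permuted by a step, whatever the sign $\zeta$. All lasting progress is made along $u$, where the slope is only $a$. An error that can reverse this slope stops progress altogether, as our next lemma shows.

To keep the objectives bounded below, we use the following function. For $a\in(0,G]$, let $\hat t:=-D/(2a)$ and define $\psi_a$ by $\psi_a(0)=0$ and
\[
 \psi_a'(t)=\begin{cases}a&\text{if }t\ge\hat t,\\ \frac a2\big(1+\cos(\pi(t-\hat t)/R)\big)&\text{if }\hat t-R\le t\le\hat t,\\0&\text{if }t\le\hat t-R.\end{cases}
\]
By~\eqref{eq.R}, one has that $|\psi_a''|\le L$, that $\psi_a''$ is $L_H$-Lipschitz, and that $\psi_a\ge-D/2-aR/2\ge-2D/3$.

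\begin{lemma}\label{lem.instances}
Suppose that $\Delta<R$ and that $(N,\bar w)$ is admissible.
\begin{enumerate}
\item[(a)] There is an instance with exact derivatives on which $T\ge D/(2a\ell)$ and at least $\max\{N,1\}D/(2a\ell)$ products are computed before $x_T$ is reached.
\item[(b)] If $N\ge1$ and at least one of the inequalities
\begin{equation}\label{eq.three}
 a\le\sigma_g,\qquad2a/\ell\le\sigma_H,\qquad\pi^2a/\ell^2\le L_H
\end{equation}
holds, then there is an instance on which $T=\infty$ with probability one.
\end{enumerate}
\end{lemma}
\begin{proof}
All of the instances have $x_0=0$ and
\[
 f(x)=b^Tx+\tfrac12x^TAx+\psi(u^Tx),\quad\text{where }\psi(0)=0.
\]
The quadratic part is at least $-S/2\ge-a\ell\ge-GR\ge-D/3$, and $\nabla^2f(x)=A+\psi''(u^Tx)uu^T$ with $Au=0$. Thus, Assumption~\ref{ass.f} holds provided that $|\psi''|\le L$, $\psi''$ is $L_H$-Lipschitz, and $\psi\ge-2D/3$. Moreover, as long as $H_k=A$ and $g_k=b+Ax_k+\zeta_kau$ with $\zeta_k\in\{-1,1\}$, Lemma~\ref{lem.path} and induction give
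\begin{equation}\label{eq.orbit}
 b+Ax_{k+1}=P^{k+1}b\quad\text{and}\quad u^Tx_{k+1}=u^Tx_k-\zeta_k\ell.
\end{equation}

For (a), take $\psi=\psi_a$ and exact derivatives. By~\eqref{eq.orbit}, for all integers $0\le k\le D/(2a\ell)$, one has $u^Tx_k=-k\ell\ge\hat t$, $H_k=A$, and $\|\nabla f(x_k)\|=G>\epsilon$. Both claims follow.

For (b), note that $N\ge1$ implies $a^2\le G^2/2$ and $S\ge4G^2/L$. Hence, $\|b\|^2=G^2-a^2>\epsilon^2$ and $a/\ell\le2a^2/S\le L/4$. Since $b+Ax_k$ is the component of $\nabla f(x_k)$ in $u^\perp$, it suffices to arrange that~\eqref{eq.orbit} holds for all $k$.

\emph{Case 1: $a\le\sigma_g$.} Take $\psi=0$, $H_k=A$, and $g_k=\nabla f(x_k)+\zeta_kau$ with independent uniform signs $\zeta_k$.

\emph{Case 2: $2a/\ell\le\sigma_H$.} Take $\psi(t)=at+at^2/\ell$, exact gradients, and $H_k=A$. Then $\psi\ge-a\ell/4$, and the Hessian error is $\psi''=2a/\ell\le\min\{\sigma_H,L\}$. Since $\psi'(0)=a$ and $\psi'(-\ell)=-a$, the value $u^Tx_k$ alternates between $0$ and $-\ell$.

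\emph{Case 3: $\pi^2a/\ell^2\le L_H$.} Take $\psi(t)=(a\ell/\pi)\sin(\pi t/\ell)$ and exact derivatives. Then $\psi\ge-a\ell/\pi$, $|\psi''|\le\pi a/\ell\le L$, and $|\psi'''|\le L_H$. Since $\psi'(0)=a$, $\psi'(-\ell)=-a$, and $\psi''(0)=\psi''(-\ell)=0$, the same alternation occurs.
\end{proof}

Case~1 exhibits the noise amplification mentioned in the introduction. If $N=m$, $\bar w=G$, and $a=\sigma_g$, then $G^2=(m+1)\sigma_g^2$. The objective is a convex quadratic, the Hessian is exact, and every gradient error has norm $\sigma_g$, yet $\|\nabla f(x_k)\|=\sqrt m\,\sigma_g$ for all $k$.

We next choose the model to fit the radius. A short path forces slow progress, and a long one brings about one of the inequalities in~\eqref{eq.three}.

\begin{lemma}\label{lem.fit}
Let $w\in(0,G]$ satisfy $w>\tau(G)$ or $w=G$. Then there is an instance on which, with probability one,
\[
 T\ge\tfrac1{128}\min\{LD/G^2,\ K_m(w)\}.
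\]
There is also an instance with exact derivatives on which at least $LD/(32G^2)$ products are computed before $x_T$ is reached.
\end{lemma}
\begin{proof}
Suppose first that $\Delta\ge R$. Let $\lambda:=\pi\lfloor\Delta/R\rfloor/\Delta\in[\pi/(2R),\pi/R]$, and take $f(x)=(G/\lambda)\sin(\lambda x)$ on $\R$ with $x_0=0$ and exact derivatives. This is an instance by~\eqref{eq.R}. At every integer multiple of $\Delta$, one has $|f'|=G$ and $f''=0$, so the step is $\pm\Delta$. Hence, $T=\infty$, and both claims hold.

Now suppose that $\Delta<R$. Consider the list of pairs
\[
 (0,G),\ (1,G),\ (2,G),\ (2,\max\{w,G/2\}),\ (2,\max\{w,G/4\}),\ \dots,\ (2,w),\ (3,w),\ (4,w),\ \dots,
\]
with repetitions and all pairs having $N>\bar m$ removed. By~\eqref{eq.Sa}, from the second pair onward, each of $S$ and $1/a$ at most doubles from one pair to the next. The ratio $S/a$ starts at zero, and it tends to infinity if the list is infinite. Let $(N,\bar w)$ be the last pair with $S/a\le\Delta$. This pair is admissible, and we claim that
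\begin{equation}\label{eq.al}
 a\ell\le6G^2/L\ \text{ if }N=0,\qquad\text{and}\qquad a\ell\le4S\ \text{ if }N\ge1.
\end{equation}
Indeed, if $N=0$, then comparison with the second pair gives $\ell=\Delta<4\sqrt2G/L$. If $N\ge1$ and the pair has a successor, then $\ell\le\Delta<4S/a$. If it has no successor, then $N=\bar m$ and $a\ell=S/2$.

\emph{Case 1: $S\le16G^2/L$.} Then $a\ell\le64G^2/L$, and Lemma~\ref{lem.instances}(a) gives $T\ge LD/(128G^2)$.

\emph{Case 2: $S>16G^2/L$.} Then $N\ge3$, $\bar w=w$, and $(N-2)w^2>2G^2$. By~\eqref{eq.Sa},
\[
 4Nw^2/L\le S\le8Nw^2/L\quad\text{and}\quad a^2\le2w^2/N.
\]
Together with $\ell\ge S/(2a)$, these bounds give
\[
 \frac{2a}\ell\le\frac{4a^2}S\le\frac{2L}{N^2}\quad\text{and}\quad\frac{\pi^2a}{\ell^2}\le\frac{4\pi^2a^3}{S^2}\le\frac{7L^2}{wN^{7/2}}.
\]
Suppose that $\chi_m(w)>2/N$. Since $1/m\le1/N$, it follows from~\eqref{eq.K} that $\sigma_g^2>2w^2/N$, or $\sigma_H>4L/N^2$, or $L_H>2^{7/2}L^2/(wN^{7/2})$. In each case, an inequality in~\eqref{eq.three} holds, and Lemma~\ref{lem.instances}(b) gives $T=\infty$. If instead $\chi_m(w)\le2/N$, then $a\ell\le32Nw^2/L\le64w^2/(L\chi_m(w))$, and Lemma~\ref{lem.instances}(a) gives $T\ge K_m(w)/128$.

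For the claim on products, apply the same selection with $w=G$. Then $S=4NG^2/L$, so~\eqref{eq.al} gives $a\ell\le16\max\{N,1\}G^2/L$. The claim follows from Lemma~\ref{lem.instances}(a).
\end{proof}

Our final lemma treats the fully stochastic regime, in which the noise exceeds the target accuracy.

\begin{lemma}\label{lem.large}
If $\sigma_g\ge3\epsilon$, then there is an instance with exact Hessians on which $T\ge LD\sigma_g^2/(64\epsilon^4)$ with probability one.
\end{lemma}
\begin{proof}
We work in $\R^2$. Let $q_k:=\|\nabla f(x_k)\|^2$, and let $g_k-\nabla f(x_k)$ be orthogonal to $\nabla f(x_k)$, with squared norm $\max\{\sigma_g^2-q_k,0\}$ and a uniformly random sign. Then Assumption~\ref{ass.gH} holds, and $\|g_k\|=\sigma_g$ whenever $q_k\le\sigma_g^2$. Let $\eta:=\varphi(\sigma_g)/\sigma_g$.

\emph{Case 1: $\eta L<8\epsilon^2/\sigma_g^2$.} Let $f$ be $\psi_G$ applied to the first coordinate, and let $x_0=0$. While this coordinate is at least $-D/(2G)$, one has $q_k=G^2$, $H_k=0$, and $s_k=-\eta g_k$, so the coordinate decreases by $\eta G$. Hence, $T\ge D/(2\eta G^2)\ge LD\sigma_g^2/(64\epsilon^4)$.

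\emph{Case 2: $\eta L\ge8\epsilon^2/\sigma_g^2$.} Let $f(x)=\frac L2\|x\|^2$ and $\|x_0\|=G/L$, so that $f(x_0)\le D$ by~\eqref{eq.R}. Let $\beta:=\min\{\eta L,1\}\ge8\epsilon^2/\sigma_g^2$. If $q_k\le\sigma_g^2$, then $s_k=-(\beta/L)g_k$ and
\[
 q_{k+1}=(1-\beta)^2q_k+\beta^2(\sigma_g^2-q_k)\le\sigma_g^2.
\]
Thus, this recursion holds for all $k$. With $q_*:=\beta\sigma_g^2/2\ge q_0$, it reads $q_{k+1}-q_*=(1-2\beta)(q_k-q_*)$. Therefore, $|q_k-q_*|\le q_*-q_0$, so $q_k\ge q_0>\epsilon^2$ for all $k$ and $T=\infty$.
\end{proof}

\subsection{Tight bounds}

We are now ready to prove our main theorem, which establishes~\eqref{eq.main}. We have not tried to optimize the constants.

\begin{theorem}\label{th.main}
For every $(\varphi,\tau,m)$, there is an instance on which $T\ge K_m(\epsilon)/4608$ with probability one. Conversely, for every $m$, the tolerance $\epsilon/2$ and the rule~\eqref{eq.trish} with suitable parameters give $\E[T]\le12801K_m(\epsilon)$ on every instance.
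\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th.upper}(b) and $K_m(\epsilon)\ge27$. If $\sigma_g\ge3\epsilon$, then~\eqref{eq.standing} gives $K_m(\epsilon)=LD\sigma_g^2/\epsilon^4$, and the lower bound follows from Lemma~\ref{lem.large}. Otherwise, $\chi_m(\epsilon)\le9$, so $LD/G^2\ge K_m(\epsilon)/36$. Since also $K_m(G)\ge K_m(\epsilon)/16$, the lower bound follows from Lemma~\ref{lem.fit} with $w=G$.
\end{proof}

The theorem shows that CG can save outer iterations. The following corollary shows that, in the worst case, it saves neither operations nor samples relative to SG.

\begin{corollary}\label{cor.work}
Let $(\varphi,\tau,m)$ be arbitrary.
\begin{enumerate}
\item[(a)] There is an instance with exact derivatives on which at least $LD/(128\epsilon^2)$ Hessian-vector products are computed before $x_T$ is reached.
\item[(b)] For every $V>0$ and every batch size $B\ge1$, there is an instance with exact Hessians, in which $g_k$ is the average of $B$ independent unbiased samples of variance at most $V$, such that $BT\ge LDV/(4608\epsilon^4)$ with probability at least $1/2$.
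\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is contained in Lemma~\ref{lem.fit}. For (b), take the instance from Theorem~\ref{th.main} with $\sigma_H=0$ and $\sigma_g^2=V/B$. On it, $T\ge K:=\lceil LDV/(4608B\epsilon^4)\rceil$. If its gradients are exact, then we are done. Otherwise, it comes from Case~1 of Lemma~\ref{lem.instances} or from Lemma~\ref{lem.large}, and its gradient error at $x$ has a prescribed norm $c(x)\le\sigma_g$.

Append $M$ coordinates, in which $x_0$ is zero. In Case~2 of Lemma~\ref{lem.large}, keep the formula $f(x)=\frac L2\|x\|^2$. In the other cases, let $f$ be independent of the new coordinates. Let one sample be $\nabla f(x)\pm\sqrt B\,c(x)e$, where the sign and the new coordinate vector $e$ are chosen uniformly and independently. This sample is unbiased and has variance at most $V$. If $M\ge(KB)^2$, then with probability at least $1/2$ the first $KB$ samples use distinct coordinates.

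On this event, for each $k<K$, the error in $g_k$ has norm $c(x_k)$ and is supported on previously unused coordinates. In particular, it is orthogonal to $\nabla f(x_k)$, so the proof of Lemma~\ref{lem.large} applies unchanged. In Case~1 of Lemma~\ref{lem.instances}, the error is $ah_k$ for a unit vector $h_k$ in the null space of the enlarged matrix $A$. The reflection that exchanges $u$ and $h_k$ commutes with $A$ and fixes its range pointwise, so the first identity in~\eqref{eq.orbit} persists by equivariance. In all cases, $T\ge K$.
\end{proof}

We conclude by determining the effect of the CG tolerance. Let $\mathcal C(\tau,m)$ be the infimum over radius rules of the supremum over instances of $\E[T]$. The first part of the next theorem says that a tolerance below the target accuracy costs as much as if the smaller accuracy were the target, until the complexity of SG is reached.

\begin{theorem}\label{th.tolerance}
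The following hold.
\begin{enumerate}
\item[(a)] For every $m$ and every constant $\tau\in[0,\epsilon/2]$, one has $\mathcal C(\tau,m)=\Theta(\min\{K_1(\epsilon),K_m(2\tau)\})$ with absolute constants, where $K_m(0):=\infty$.
\item[(b)] Let $\sigma_g=\sigma_H=0$ and $\tau(t)=t\min\{\frac12,t^\theta\}$ with $\theta>0$. For fixed $(L,L_H,D,\theta)$, as $\epsilon\to0$,
\[
 \mathcal C(\tau,\infty)=\Theta\big(\epsilon^{-\min\{2,\,12(1+\theta)/7\}}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from Theorem~\ref{th.upper}. If $\sigma_g\ge3\epsilon$, then Lemma~\ref{lem.large} gives the lower bound $K_1(\epsilon)/64$. Otherwise, $LD/G^2\ge K_1(\epsilon)/36$, and we apply Lemma~\ref{lem.fit} with $w=2\tau$. (If $\tau=0$, take $w$ so small that $K_m(w)\ge K_1(\epsilon)$.)

The lower bound in (b) follows from Lemma~\ref{lem.fit} with $w=2\tau(G)=\Theta(\epsilon^{1+\theta})$, and Theorem~\ref{th.upper}(a) gives the upper bound $\Ocal(\epsilon^{-2})$. It remains to find a radius rule with $T=\Ocal(w^{-12/7})$, where now $w:=\epsilon^{1+\theta}$. For small $\epsilon$, one has $w=\tau(\epsilon)$. Set
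\[
 M:=\lceil2/\theta\rceil,\qquad N:=\Big\lfloor\Big(\frac{L^2}{ML_Hw}\Big)^{2/7}\Big\rfloor,\qquad\alpha:=\frac{N^{3/2}w}L,\qquad\text{and}\qquad\delta_*:=\frac{Nw^2}{2L},
\]
and use the constant radius $\alpha$. Then $L_H\alpha^2\le w/(M\sqrt N)$, so every iteration satisfies
\begin{equation}\label{eq.forcing}
 f(x_{k+1})-f(x_k)\le-\delta_k+\tfrac16L_H\alpha^3\le-\delta_k+\frac{\delta_*}{3M}.
\end{equation}

Consider $k<T$ with $\delta_k<\delta_*$. Since $\|g_k\|>\epsilon\ge w$ and $\tau(\|g_k\|)\ge w$, Lemma~\ref{lem.balance}(a) shows that this iteration ends with a residual exit. Its first CG step is then a full step, so Lemma~\ref{lem.cg} gives $\|g_k\|\le\sqrt{2L\delta_*}=\sqrt Nw=\Ocal(\epsilon^{6/7})$. For small $\epsilon$, it follows that $\|g_k\|\le1$ and
\[
 \|g_{k+1}\|\le\tau(\|g_k\|)+\tfrac12L_H\alpha^2\le2\|g_k\|^{1+\theta}\le\epsilon^{\theta/2}\|g_k\|.
\]
Thus, $M$ consecutive iterations of this kind produce a gradient of norm at most $\epsilon$. Every block of $M$ consecutive iterations with indices below $T-1$ therefore contains one with $\delta_k\ge\delta_*$. By~\eqref{eq.forcing}, each such block reduces $f$ by at least $2\delta_*/3$. Since $\delta_*=\Theta(w^{12/7})$, the result follows.
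\end{proof}

In particular, every $\theta\ge1/6$ gives the exponent $2$. This includes the choice $\theta=1/2$ suggested in~\cite[Chapter~7]{NoceWrig06}. By part (a), the same exponent results from a zero tolerance, whatever the limit $m$. A different harmful effect of tight CG tolerances, local to nonisolated minimizers, is observed in~\cite{RebjBoum23}.

\section{Conclusion}

The worst-case complexity of TRish with truncated CG steps has been determined as a function of the CG iteration limit, the gradient noise, and the Hessian error. With a tolerance matched to the target accuracy, allowing $m$ CG iterations divides the number of outer iterations by a factor of order $m$, up to a threshold of order $1/\chi_\infty(\epsilon)$ beyond which nothing more is gained. No other function of the stochastic gradient norm improves on the TRish radius rule by more than a constant factor. For accurate derivative estimates, reporting an average of the inner iterates raises the gain to $m^2$ and recovers the iteration complexity of exact steps.

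Our upper bounds use parameters that depend on the problem constants. Our lower bounds are worst-case statements over all dimensions, the one involving $\sigma_H$ uses a biased Hessian estimate, and they do not cover radii that depend on the iteration counter or on earlier iterations. We have not tested whether averaging helps in practice.

\end{document}
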